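\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gt}{G_\tau}
\newcommand{\Ht}{H_\tau}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\Peq}{\mathcal P_{\mathrm{eq}}}
\newcommand{\F}{\mathcal F}
\newcommand{\Mg}{\mathcal M}

\title{The Limits of Hoeffding-Type Inequalities\\ for Stratified Right Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far Hoeffding-type inequalities for right-censored data extend when censoring is independent only within $K$ equally likely strata. Let $\Gt\le 1/2$ and $\Ht\le\Gt/4$ be lower bounds, in each stratum, on the probabilities that the censoring time and the observed time reach the end of the study. Put $\ell=\log(e+K/\eta)$ and $m=n\Ht/K$. If $\eta\ge2$ and $n$ is a large multiple of $K\ell$, then at confidence $1-e^{-\eta}$ every estimator has worst-case error at least of order
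\[
\min\Big\{1,\ \sqrt{\frac{\eta}{n\Gt}}+\frac{K}{n\Gt\ell}\,e^{-(2+\eps)\sqrt{m\ell}}\Big\}.
\]
A corrected weighting estimator, tuned to $\ell$ and $m$, attains this bound up to the constant in the exponent, and the constant $2$ is exact when $m=o(\ell)$. The correction comes from a representation of Kaplan--Meier weights as mixtures of missing-data weights. We deduce corresponding bounds for empirical risk minimization.
\end{abstract}

\section{Introduction}\label{sec:intro}

A concentration inequality says how accurate an estimator is at a given sample size and confidence level. For right-censored data, the usual estimator of an expectation is the inverse probability of censoring weighting (IPCW) estimator. \citet{Goldberg19} proved Hoeffding-type and Bernstein-type inequalities for it, building on \citet{Bitouze99}. His bounds assume that censoring is independent of the failure time and the covariates. They deteriorate as $\Ht$, the probability of being at risk at the end of the study, decreases. He suggests that constants of this kind cannot be avoided (his Section~3.5), and proposes relaxing the independence assumption (his Section~5).

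We show that these two questions are linked. The simplest relaxation gives each of $K$ strata, such as the centers of a trial, its own censoring distribution. We prove a lower bound for all estimators in this model, and an inequality of the same form. With few strata, the best Hoeffding-type bound does not involve $\Ht$. With many strata it must, and $\Ht$ decides whether a root-$n$ inequality exists at all. For example, take $K=n^{3/4}$ equally likely strata and $\Gt=1/2$. The optimal error is of order $n^{-1/2}$ if $\Ht\ge n^{-1/4}\log n$, and of order $n^{-1/4}/\log n$ if $\Ht\le n^{-1/4}/\log n$.

Finite-sample bounds under covariate-dependent censoring were obtained by \citet{Ausset19} under smoothness conditions. Recent bounds for the Kaplan--Meier estimator include those of \citet{Cui26} and, with discrete covariates, \citet{Musta26}. These are upper bounds for particular estimators. \citet{Robins97} showed that unknown weights which depend arbitrarily on a continuous covariate rule out uniformly consistent estimation.

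The closest lower bound is that of \citet{Zeng24}. For a treatment effect with a $K$-valued confounder and a fixed overlap constant, they bound the mean squared error of the standard estimators by a multiple of $1/n+K^2/n^2$, and prove a minimax lower bound of order $1/n+K^2/(n\log n)^2$. That lower bound uses unknown, unequal stratum probabilities. Ours holds for known, equal ones, where missing data can be polynomially easier than censored data (Section~\ref{sec:discussion}). It also gives the dependence on $\Gt$, $\Ht$ and the confidence level.

We use the method of moment matching and polynomial approximation \citep{Lepski99,Jiao15}. A rate of the form $\exp\{-\Theta(\sqrt{m\ell})\}$ was found by \citet{Wu19} for support size estimation, using Chebyshev polynomials. Complex analysis was applied to related problems by \citet{Polyanskiy19}. Two further ingredients are needed here. For the lower bound, we give both priors a common component read off from a contour of integration, which yields the constant $2$. For the upper bound, we reduce the bias of an arbitrary Kaplan--Meier integral to a one-dimensional problem.

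Section~\ref{sec:IPCW} sets up the model and gives this reduction. Section~\ref{sec:main} contains the lower bound and the inequality, Section~\ref{sec:erm} treats empirical risk minimization, and Section~\ref{sec:summary} lists what remains open. The Appendix contains the proofs.

\section{The Stratified IPCW Estimator}\label{sec:IPCW}

Let $T$ be a failure time, $C$ a censoring time and $Z$ a covariate vector, one coordinate of which is the stratum $W\in\{1,\dots,K\}$. We observe $n$ independent copies of $(U,\delta,Z)$, where $U=\min\{T,C\}$ and $\delta=\ind{T\le C}$. The target is $\mu(f)=E f(T,Z)$, for a measurable $f$ with $\|f\|_\infty\le M$. Given constants $0<\Ht\le\Gt\le1$, we assume:
\begin{itemize}
\item[(B1)] Given $W$, the time $C$ is independent of $(T,Z)$.
\item[(B2)] $T\in[0,\tau]$, and for every $w$, $P(C\ge\tau\mid W=w)\ge\Gt$ and $P(U\ge\tau,W=w)\ge\Ht/K$.
\item[(B3)] $P(T=C)=0$.
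\end{itemize}
For $K=1$ these are the assumptions of \citet{Goldberg19}. Let $\Peq$ be the set of laws that satisfy them and have $Z=W$ uniformly distributed. For such laws the last condition in (B2) reads $P(U\ge\tau\mid W=w)\ge\Ht$.

The stratified IPCW estimator is
\[
\hat\mu_n(f)=\frac1n\sum_{i=1}^n\frac{\delta_if(T_i,Z_i)}{\hat G_{W_i}(T_i-)},
\]
where $\hat G_w$ is the Kaplan--Meier estimator of $G_w(t)=P(C>t\mid W=w)$.

For the rest of this section, consider one stratum with $N$ observations and drop the index $w$. Rank the observations \emph{from the largest}, $U_{(1)}\ge\dots\ge U_{(N)}$, with indicators $\delta_{(k)}$. By (B1) and (B3), tied observations almost surely have the same indicator. Let $Y(t)=\#\{i:U_i\ge t\}$. When $Y(t)\ge1$, define the rational function
\begin{equation}\label{eq:q}
q_t(\lambda)=\frac1{N+\lambda}\prod_{k>Y(t),\ \delta_{(k)}=0}\frac{k+\lambda}{k-1+\lambda}
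=\frac1{Y(t)+\lambda}\prod_{k>Y(t)}\Big(1-\frac{\delta_{(k)}}{k+\lambda}\Big).
\end{equation}
Then $Nq_t(0)=1/\hat G(t-)$. Let $V$ be the largest weight $1/\hat G(U_i-)$ of an uncensored observation, with $V=0$ if there is none.

\begin{thm}\label{thm:rep}
Assume (B1)--(B3). The following hold within each stratum.
\begin{enumerate}
\item There is a probability vector $\rho_t$ on $\{Y(t),\dots,N\}$ such that $q_t(\lambda)=\sum_j\rho_t(j)/(j+\lambda)$. It satisfies
\begin{equation}\label{eq:V}
\frac1{\hat G(t-)}=\sum_j\rho_t(j)\frac Nj,\qquad
N\sum_{i=1}^N\delta_i\sum_j\frac{\rho_{U_i}(j)}{j^2}\le V .
\end{equation}
\item For each $t\in[0,\tau]$ there is a probability measure $\Gamma_t$ on $[P(U\ge\tau),1]$, not depending on $N$, with the following property. If one observation is a failure at $t$ and the other $N-1$ are drawn independently from the stratum, then
\[
E\rho_t(j)=\int\binom{N-1}{j-1}h^{j-1}(1-h)^{N-j}\,\Gamma_t(dh).
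\]
\item $\int h^{-1}\Gamma_t(dh)=1/G(t-)$ and $E\big[\delta\int h^{-2}\Gamma_T(dh)\big]\le1/G(\tau-)$.
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:rep}.

If $j$ of $N$ outcomes are observed and the others are missing completely at random, each observed outcome gets weight $N/j$. Theorem~\ref{thm:rep} says that a Kaplan--Meier weight is an average of such weights, and that $j$ is distributed as in a missing-data problem with a random observation probability $h$. In particular, for $K=1$,
\[
\mu(f)-E\hat\mu_n(f)=E\Big[\delta f(T,Z)\int\frac{(1-h)^n}{h}\,\Gamma_T(dh)\Big],
\]
which is completely monotone in $n$ when $f\ge0$. Other expressions for this bias appear in \citet{Gill80} and \citet{Stute94}. The vector $\rho_t$ is a transition measure of interlacing sequences in the sense of \citet{Kerov93}. The deletion identity in our proof extends the one behind the reverse supermartingale of \citet{StuteWang93}.

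\section{Lower Bound and Concentration Inequality}\label{sec:main}

Throughout, $\eta\ge2$ and
\[
\ell=\log\Big(e+\frac K\eta\Big),\qquad m=\frac{n\Ht}K .
\]
Thus every stratum is expected to have at least $m$ subjects at risk at time $\tau$. Estimators may be randomized and may depend on $n,K,\Gt,\Ht$ and $\eta$.

\subsection{A Lower Bound for All Estimators}

The bound already holds for the survival probability, that is, for $f_\tau(t,z)=\ind{t\ge\tau}$.

\begin{thm}\label{thm:lower}
For every $\eps\in(0,1]$ there are constants $c_\eps,D_\eps>0$ such that the following holds. Let $\Gt\le1/2$, $\Ht\le\Gt/4$, $\eta\ge2$ and $n\ge D_\eps K\ell$. Put
\[
\Delta_n=c_\eps\min\Big\{1,\ \sqrt{\frac\eta{n\Gt}}+\frac K{n\Gt\ell}\,e^{-(2+\eps)\sqrt{m\ell}}\Big\}.
\]
Then for every estimator $\check\mu$ there is a $P\in\Peq$ with
$P\big(|\check\mu-\mu(f_\tau)|\ge\Delta_n\big)>e^{-\eta}$.
\end{thm}
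The proof is in Appendix~\ref{app:lower}.

\subsection{A Hoeffding-Type Inequality with Corrected Weights}

Fix $\eps\in(0,1]$. Put $\kappa=\eps/4$, $n'=(1-\kappa)n$ and $m'=(1-\kappa)m$. Let
\[
b(x)=2\sqrt{1+4x}-4\sqrt x,\qquad \beta=b(m/\ell)\sqrt\ell .
\]
The function $b$ decreases from $b(0)=2$ to $b(1)>0.47$. If $m<\ell$, define the entire function
\begin{equation}\label{eq:phi}
\phi(y)=\frac{\cos\big((1-3\kappa)\beta\sqrt{y-m'}\big)}{\cosh\big((1-3\kappa)\beta\sqrt{m'}\big)}
\Big(\frac{\sin(\kappa\beta\sqrt y)}{\kappa\beta\sqrt y}\Big)^3 .
\end{equation}
If $m\ge\ell$, let $\phi(y)=e^{-y}$. Define $a_j$ by $e^y\phi(y)=\sum_{j\ge0}a_jy^j/j!$, so that $a_0=1$.

Draw an independent Poisson variable $N'$ with mean $n'$. If $N'>n$, set $\tilde\mu_n(f)=0$. Otherwise keep the first $N'$ observations, and compute from them the stratum sizes $N_w$, the estimators $\hat G_w$ and the vectors $\rho^w_t$ of Theorem~\ref{thm:rep}. Let $\tilde\mu_n(f)$ be the point of $[-M,M]$ nearest to
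\begin{equation}\label{eq:est}
\frac1{n'}\sum_{i=1}^{N'}\delta_if(T_i,Z_i)
\Big\{\frac1{\hat G_{W_i}(T_i-)}-\sum_j\rho^{W_i}_{T_i}(j)\,a_j\,\frac{N_{W_i}-j}{j}\Big\}.
\end{equation}
The weights do not depend on $f$ or on $\Gt$.

\begin{thm}\label{thm:upper}
Assume (B1)--(B3), with arbitrary unknown stratum probabilities, and let $\|f\|_\infty\le M$. For all $n\ge1$ and $\eta\ge2$, with probability at least $1-e^{-\eta}$,
\[
|\tilde\mu_n(f)-\mu(f)|\le D'_\eps M\Big\{\sqrt{\frac\eta{n\Gt}}
+\frac K{n\Gt\ell}\,e^{-(1-\eps)b(m/\ell)\sqrt{m\ell}}\,\ind{m<\ell}\Big\},
\]
where $D'_\eps$ depends only on $\eps$. This remains true if $m$ is replaced by $0$ in both the estimator and the bound, in which case $\Ht$ need not be known.
\end{thm}
The proof is in Appendix~\ref{app:upper}.

Let $r_n$ be the infimum of those $r$ for which some estimator of $\mu(f_\tau)$ has error at most $r$, with probability at least $1-e^{-\eta}$, under every $P\in\Peq$.

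\begin{cor}\label{cor:regimes}
Fix $\eta\ge2$, $\Gt\le1/2$ and $\zeta\in(1/2,1)$. Let $K=\lfloor n^\zeta\rfloor$, and let $\Ht\le\Gt/4$ vary with $n$. As $n\to\infty$:
\begin{enumerate}
\item If $m\log K=O(1)$, then $r_n\asymp K/(n\log K)$.
\item If $m\log K\to\infty$ and $m=o(\log K)$, then
$\displaystyle r_n=\frac K{n\log K}\,e^{-(2+o(1))\sqrt{m\log K}}$.
\item If $m\ge\log K$, then $r_n\asymp n^{-1/2}$.
\end{enumerate}
\end{cor}
The proof is in Appendix~\ref{app:cor}.

\subsection{Discussion}\label{sec:discussion}

The two constants in (B2) have different roles. The constant $\Gt$ sets the effective sample size $n\Gt$. The constant $\Ht$ enters only the second term, which is the cost of learning the weights: if the $G_w$ were known, Bernstein's inequality would give the first term alone for every $K$. Under the conditions of Theorem~\ref{thm:lower}, and when $m\ell\le1$, the two theorems give
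\[
r_n\asymp\min\Big\{1,\ \sqrt{\frac\eta{n\Gt}}+\frac K{n\Gt\log(e+K/\eta)}\Big\}
\]
with universal constants.

The lower bound needs failures that occur before censoring. Suppose instead that all censoring before $\tau$ precedes all failures, as with missing data. Then $\rho_t^w$ is the point mass at the number of uncensored subjects in the stratum, and $\Gamma^w_t$ is the point mass at $G_w(\tau-)$. For equally likely strata, the proof of Theorem~\ref{thm:upper} then applies with $m=n\Gt/K$. In the setting of Corollary~\ref{cor:regimes} this gives $n^{-1/2}$ in all three cases.

The uncorrected IPCW estimator does not attain the optimal order. Let $K\le n\Gt$ and $m\le1$. In each of $K$ equally likely strata, let $T\in\{\tau/4,\tau\}$ with $P(T=\tau)=K/(n\Gt)$, and let $C\in\{\tau/2,2\tau\}$ with $P(C=2\tau)=\Gt$. Then $n\hat\mu_n(f_\tau)$ counts the subjects with $T_i=\tau$ whose stratum contains an observation equal to $\tau$. Hence
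\[
\mu(f_\tau)-E\hat\mu_n(f_\tau)=(1-\Gt)\frac K{n\Gt}\Big(1-\frac1n\Big)^{n-1}.
\]
In the setting of Corollary~\ref{cor:regimes}, this bias exceeds $r_n$ by a factor at least of order $\log K$. When $m=1$ the factor is larger than any power of $\log K$.

\section{Application to Empirical Risk Minimization}\label{sec:erm}

Let $\F$ be a finite class of functions of $(t,z)$, and let the response $Y$ be a coordinate of $Z$. Let $L$ be a loss with $0\le L(Y,f(T,Z))\le B$ for $f\in\F$. Write $L\circ f$ for the loss of $f$ and $R_L(f)=\mu(L\circ f)$ for its risk. For $K=1$, Lemma~9 of \citet{Goldberg19} gives a root-$n$ oracle inequality for such a class. With many strata, no method achieves this in general, even for two functions.

\begin{cor}\label{cor:erm}
\begin{enumerate}
\item Under the conditions of Theorem~\ref{thm:lower}, take $Y\equiv0$ and $L(y,s)=|y-s|$. There is a class $\F$ of two $[0,1]$-valued functions, depending on the parameters, such that every rule $\check f\in\F$ satisfies
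$P\big(R_L(\check f)-\min_\F R_L\ge\Delta_n\big)>e^{-\eta}$ for some $P\in\Peq$.
\item Assume (B1)--(B3). Let $\tilde f$ minimize $\tilde\mu_n(L\circ f)$ over $\F$, where the estimator is built with $M=B$ and with $\eta+\log|\F|$ in place of $\eta$. With probability at least $1-e^{-\eta}$, the excess risk $R_L(\tilde f)-\min_\F R_L$ is at most twice the bound of Theorem~\ref{thm:upper}, with the same substitutions.
\end{enumerate}
\end{cor}
The proof is in Appendix~\ref{app:cor}.

\section{Concluding Remarks}\label{sec:summary}

Under stratified censoring, the expected number of subjects at risk in a stratum at the end of the study limits every estimator. Three questions remain. When $m$ is of the same order as $\ell$, the constants in our two exponents differ. The lower bound does not cover strata whose expected size is below $D_\eps\ell$. Finally, the corrected weights depend on $\eta$ and $m$ and need not be positive. We do not know how much of the improvement is possible with nonnegative weights, which would preserve the convexity of an empirical risk.

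\appendix
\section{Proofs}

The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend at most on $\eps$.

\subsection{Proof of Theorem~\ref{thm:rep}}\label{app:rep}

\emph{Part 1.} Multiply in the factors of the second product in \eqref{eq:q} in increasing order of $k$. For $j<k$,
\[
\frac1{j+\lambda}\Big(1-\frac1{k+\lambda}\Big)
=\Big(1-\frac1{k-j}\Big)\frac1{j+\lambda}+\frac1{k-j}\cdot\frac1{k+\lambda}.
\]
This is a convex combination, so $\rho_t$ exists by induction. Setting $\lambda=0$ gives the identity in \eqref{eq:V}.

If $\delta_{(r)}=1$, then $q_{U_{(r)}}(\lambda)=(r+\lambda)^{-1}\prod_{k>r}\{1-\delta_{(k)}/(k+\lambda)\}$. This holds with ties too, because tied failures contribute nothing to the first product in \eqref{eq:q}. Let $r_0$ be the smallest rank of a failure and $t_0=U_{(r_0)}$. Telescoping gives
\[
\sum_i\delta_iq_{U_i}(\lambda)=1-\prod_{k\ge r_0}\Big(1-\frac{\delta_{(k)}}{k+\lambda}\Big)=1-(r_0-1+\lambda)q_{t_0}(\lambda).
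\]
Taking residues at $\lambda=-j$, we get $\sum_i\delta_i\rho_{U_i}(j)=(j+1-r_0)\rho_{t_0}(j)\le j\rho_{t_0}(j)$. Multiplying by $N/j^2$ and summing gives the inequality in \eqref{eq:V}.

\emph{Part 2.} Put $r=Y(t)$. For each of the $N-1$ random observations, let $q_t^{-i}$ be the function \eqref{eq:q} computed without it. We claim that
\begin{equation}\label{eq:delete}
\sum_iq_t^{-i}(\lambda)=(N+\lambda)q_t(\lambda)-\lambda q_t(\lambda-1).
\end{equation}
Each of the $r-1$ observations with $U_i\ge t$ contributes $q_t(\lambda-1)$. For the others, put $s_k=1-\delta_{(k)}/(k+\lambda)$ and $s'_k=1-\delta_{(k)}/(k-1+\lambda)$, and let
\[
A_k=\frac{k+\lambda}{r+\lambda}\prod_{r<i\le k}s_i\prod_{i>k}s'_i .
\]
Since $(k+\lambda)s_k-(k-1+\lambda)s'_k=1$, the contribution of rank $k>r$ is
\[
\frac1{r+\lambda}\prod_{r<i<k}s_i\prod_{i>k}s'_i=A_k-A_{k-1}.
\]
These add up to $A_N-A_r=(N+\lambda)q_t(\lambda)-(r-1+\lambda)q_t(\lambda-1)$, which proves \eqref{eq:delete}.

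Write $\pi_N(j)=E\rho_t(j)$. Taking residues at $-j$ and then expectations in \eqref{eq:delete} gives
\[
(N-1)\pi_{N-1}(j)=(N-j)\pi_N(j)+j\pi_N(j+1).
\]
Hence the nonnegative numbers $\theta(i,k)=\pi_{i+k+1}(i+1)/\binom{i+k}i$ satisfy $\theta(0,0)=1$ and $\theta(i,k)=\theta(i+1,k)+\theta(i,k+1)$. By Hausdorff's moment theorem \citep[Chapter~VII]{Feller71}, every such array has the form $\theta(i,k)=\int h^i(1-h)^k\Gamma_t(dh)$ for a unique probability measure $\Gamma_t$ on $[0,1]$. This is the stated formula. The measure depends measurably on $t$, because its moments do.

Let $J_N$ be drawn from $\rho_t$. By the formula, $J_N/N$ converges in law to $\Gamma_t$. Since $J_N\ge Y(t)$ and $Y(t)/N\to P(U\ge t)$, the measure $\Gamma_t$ is carried by $[P(U\ge\tau),1]$.

\emph{Part 3.} In the setting of part 2,
\[
E\frac1{\hat G(t-)}=E\frac N{J_N}=\int\frac{1-(1-h)^N}h\,\Gamma_t(dh)\longrightarrow\int\frac{\Gamma_t(dh)}h .
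\]
The Kaplan--Meier estimator is consistent, and the one fixed observation changes $\log\hat G(t-)$ by $O_P(1/N)$. Moreover $1/\hat G(t-)\le N/Y(t)$, which is bounded in $L_2$. So the left side tends to $1/G(t-)$.

Next take expectations in the inequality in \eqref{eq:V}, for an i.i.d.\ sample. By part 2 and Fatou's lemma, the lower limit of the left side is at least $E[\delta\int h^{-2}\Gamma_T(dh)]$. If $Y(\tau)\ge1$, then $V=1/\hat G(\tau-)\le N/Y(\tau)$. The event $Y(\tau)=0$ has exponentially small probability, and $V\le N$ always. Hence $EV\to1/G(\tau-)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Call $\Delta>0$ \emph{hard} if there is a $\mu_0\in[0,1]$ with the following property. Every rule that guesses the sign of $\mu(f_\tau)-\mu_0$ errs with probability greater than $e^{-\eta}$ under some $P\in\Peq$ with $|\mu(f_\tau)-\mu_0|\ge\Delta$. Any positive number below a hard number is hard. An estimator with error less than $\Delta$ yields the correct sign, so it suffices to show that $\Delta_n$ is hard. We may treat its two terms separately, each truncated at $1$.

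We use two standard facts \citep[Lemmas~2.6 and~2.7]{Tsybakov09}. The two error probabilities of a test between laws at Kullback--Leibler divergence $\mathrm{KL}$ add up to at least $e^{-\mathrm{KL}}/2$, and $\mathrm{KL}\le\chi^2$. For $\eta\ge2$ we have $e^{-\eta/8}/2>2.8e^{-\eta}$. Therefore
\begin{equation}\label{eq:test}
\text{if $\mathrm{KL}\le\eta/8$, then one of the two error probabilities exceeds $1.4e^{-\eta}$.}
\end{equation}

\emph{Step 1: the first term.} In all strata let $C\in\{\tau/2,2\tau\}$ with $P(C=2\tau)=\Gt$. Let $T\in\{3\tau/4,\tau\}$ with $P(T=\tau)=1/2\pm\Delta$, where $\Delta\le1/4$. Both laws lie in $\Peq$, and the divergence between the samples is at most $16n\Gt\Delta^2$. By \eqref{eq:test}, $\min\{1/4,\sqrt{\eta/(128n\Gt)}\}$ is hard.

\emph{Step 2: two reductions.} Let $\ell_0\ge3$ be a large constant depending on $\eps$. If $\ell<\ell_0$, then $K\lesssim\eta$, so the second term is $\lesssim\eta/(n\Gt)$ and Step~1 suffices. If $(2+\eps)\sqrt{m\ell}\ge\ell/2$, then $m\ge1/36$ and $K=n\Ht/m\le9n\Gt$. The second term is then at most
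\[
\frac{Ke^{-\ell/2}}{n\Gt}\le\frac{\sqrt{K\eta}}{n\Gt}\le3\sqrt{\frac\eta{n\Gt}},
\]
and Step~1 again suffices. So assume
\begin{equation}\label{eq:range}
\ell\ge\ell_0,\qquad(2+\eps)\sqrt{m\ell}<\ell/2 .
\end{equation}
In particular $m<\ell/16$ and $K\ge\eta e^\ell/2$.

\emph{Step 3: a family of laws.} In this proof put $\kappa=\eps/32$, $D_\eps=8/\kappa^3$, and
\[
x=\frac{(1+\kappa)n}K,\qquad
y_0=\max\Big\{(1+3\kappa)m,\ \min\Big(\frac1\ell,\frac{x\Gt}2\Big)\Big\},\qquad
\gamma=\frac{1-\Gt}{\Gt}\,y_0 .
\]
The assumptions of the theorem and \eqref{eq:range} give
\begin{equation}\label{eq:sizes}
y_0\le\frac\ell8,\qquad\frac1\ell\le\gamma\le\frac x2,\qquad
\frac\gamma x\ge\frac14\min\Big\{1,\frac K{n\Gt\ell}\Big\},\qquad
\frac{2\ell}{\kappa^2}\le\frac{\kappa x}4 .
\end{equation}
Each stratum has parameters $y\in[y_0,2\ell/\kappa^2]$ and $\xi\in\{0,1\}$. Within it, $T\in\{\tau/4,3\tau/4,\tau\}$ and $C\in\{\tau/2,2\tau\}$ are independent, with
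\[
P(T>\tau/4)=\frac{\gamma+y}x,\qquad P(T=3\tau/4\mid T>\tau/4)=\kappa\xi,\qquad P(C=2\tau)=\frac y{\gamma+y}.
\]
Then $P(C\ge\tau)\ge\Gt$ and $P(U\ge\tau)\ge(1-\kappa)y_0/x\ge\Ht$ within the stratum. So every choice of $(y_w,\xi_w)_{w\le K}$ gives a law in $\Peq$, and
\begin{equation}\label{eq:mu}
\mu(f_\tau)=\frac1K\sum_{w=1}^K\frac{(\gamma+y_w)(1-\kappa\xi_w)}x .
\end{equation}

Let the sample size be Poisson with mean $(1+\kappa)n$. It is below $n$ with probability at most $e^{-\kappa^2n/4}\le e^{-\eta}/5$, since $n\ge K\ge\eta e^\ell/2$ and $\ell_0$ is large. The numbers of observations at $\tau/4,\tau/2,3\tau/4,\tau$ in the various strata form a sufficient statistic. They are independent Poisson variables, whose means in a given stratum are
\[
x-\gamma-y,\qquad\gamma,\qquad\kappa\xi y,\qquad(1-\kappa\xi)y .
\]
Write $Q_{y,\xi}(j)$, $j\in\mathbb N_0^4$, for their joint mass function. The means add up to $x$, so $Q_{y,\xi}(j)$ is a polynomial in $y$. We use the same notation for complex $y$. Note that $Q_{0,0}=Q_{0,1}$.

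\emph{Step 4: the priors.} Define $R$ by $R\sinh^2(\kappa/2)=\ell/4$, so that $R\le\ell/\kappa^2$. Put
\[
u(\varphi)=\sqrt R\sin(\varphi/2),\qquad y(\varphi)=y_0+u(\varphi)^2,\qquad d=\lceil(1+\kappa)\ell/\kappa\rceil .
\]
For $0\le k<2d$ let $y_k=y(\pi k/d)$. Put $s=(2d)^{-1}\sum_k1/y_k$ and $\omega_k=1/(2dsy_k)$, so that $\sum_k\omega_k=1$. We define three laws for $(y,\xi)$.
\begin{itemize}
\item Under $\Pi'_0$, draw $k$ with probability $\omega_k$, and set $y=y_k$ and $\xi=\ind{k\text{ is odd}}$.
\item Under $\Pi'_1$, do the same with $\xi=\ind{k\text{ is even}}$.
\item Under $\Pi^*$, draw $\varphi\in[0,2\pi]$ and $\xi\in\{0,1\}$ uniformly and independently, and set $y=\bar y(\varphi)\equiv y_0+|u(\varphi+i\kappa)|^2$.
\end{itemize}
For real $\varphi$,
\begin{equation}\label{eq:u}
\ell/4\le|u(\varphi+i\kappa)|^2\le R+\ell/4,\qquad\{\operatorname{Im}u(\varphi+i\kappa)\}^2\le\ell/4 .
\end{equation}
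So all three laws keep $y$ in $[y_0,2\ell/\kappa^2]$. Under prior $\nu\in\{0,1\}$, the strata draw their parameters independently from $\Pi_\nu=(\Pi'_\nu+\Pi^*)/2$.

If $\Psi(\varphi)=\sum_l\hat\Psi(l)e^{il\varphi}$ converges absolutely, then
\begin{equation}\label{eq:alias}
\frac1{2d}\sum_k\Psi\Big(\frac{\pi k}d\Big)=\sum_{l\text{ even}}\hat\Psi(ld),\qquad
\frac1{2d}\sum_k(-1)^k\Psi\Big(\frac{\pi k}d\Big)=\sum_{l\text{ odd}}\hat\Psi(ld).
\end{equation}

\emph{Step 5: the priors separate the target.} Define $\alpha>0$ by $\sinh^2(\alpha/2)=y_0/R$. Then $y(\varphi)=\frac R2(\cosh\alpha-\cos\varphi)$, so the Fourier coefficients of $1/y(\varphi)$ are proportional to $e^{-\alpha|l|}$. By \eqref{eq:alias} and the definition of $\omega_k$,
\[
\sum_k(-1)^k\omega_k=\frac1{\cosh(d\alpha)},\qquad\sum_k(-1)^k\omega_ky_k=0 .
\]
Hence the mean of \eqref{eq:mu} under prior $0$ exceeds its mean under prior $1$ by $4\Delta$, where
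\[
\Delta=\frac{\kappa\gamma}{8x\cosh(d\alpha)} .
\]
Let $\mu_0$ be the midpoint of the two means. We have
\[
\alpha\le2\sqrt{y_0/R}\le2\kappa(1+\kappa)\sqrt{y_0/\ell},\qquad d\le(1+2\kappa)\ell/\kappa,\qquad
\sqrt{y_0\ell}\le(1+2\kappa)\sqrt{m\ell}+1 .
\]
Since $2(1+2\kappa)^3\le2+\eps/2$, it follows that
\begin{equation}\label{eq:dalpha}
d\alpha\le(2+\eps/2)\sqrt{m\ell}+3 .
\end{equation}
If $K>n\Gt\ell$, then $m\ell<1$. So \eqref{eq:sizes} and \eqref{eq:dalpha} give, in all cases,
\begin{equation}\label{eq:Delta}
\Delta\gtrsim\min\Big\{1,\ \frac K{n\Gt\ell}\,e^{-(2+\eps)\sqrt{m\ell}}\Big\}.
\end{equation}

By \eqref{eq:sizes}, the terms averaged in \eqref{eq:mu} lie in $[0,I]$ with $I=3\ell^2\gamma/(\kappa^2x)$. By \eqref{eq:range} and \eqref{eq:dalpha},
\[
K\Delta^2/I^2\gtrsim\eta\,e^\ell\,\ell^{-4}e^{-(4+\eps)\sqrt{m\ell}}\ge\eta\,\ell^{-4}e^{\eps\ell/6}.
\]
For large $\ell_0$, Hoeffding's inequality shows that under each prior $\mu(f_\tau)$ is within $\Delta$ of its mean, except with probability $e^{-\eta}/5$. On that event $\mu(f_\tau)\ge\mu_0+\Delta$ under prior $0$, and $\mu(f_\tau)\le\mu_0-\Delta$ under prior $1$.

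\emph{Step 6: the priors give similar data.} Let $P_0,P_1,P^*$ be the mixtures of $Q_{y,\xi}$ over $\Pi_0,\Pi_1,\Pi^*$. Fix $j$. Because $Q_{0,0}=Q_{0,1}$, the function
\[
\Psi(\varphi)=\frac{Q_{y(\varphi),0}(j)-Q_{y(\varphi),1}(j)}{y(\varphi)}
\]
is an even trigonometric polynomial. By \eqref{eq:alias}, $P_0(j)-P_1(j)=(2s)^{-1}\sum_{l\text{ odd}}\hat\Psi(ld)$. Shifting the path of integration and using evenness,
\[
|\hat\Psi(l)|\le e^{-\kappa|l|}\,\frac1{2\pi}\int_0^{2\pi}|\Psi(\varphi+i\kappa)|\,d\varphi .
\]
Write $z=y(\varphi+i\kappa)$ and $\bar y=\bar y(\varphi)$, and let $E^*$ average over uniform $(\varphi,\xi)$. By \eqref{eq:sizes} and \eqref{eq:u}, $|z|\ge\ell/8$. Also $1/s\le y_0+R\lesssim\ell$ and $\kappa d\ge(1+\kappa)\ell$. Therefore
\[
|P_0(j)-P_1(j)|\lesssim e^{-(1+\kappa)\ell}E^*|Q_{z,\xi}(j)| .
\]
Now $P_1\ge P^*/2$ and $P^*=E^*Q_{\bar y,\xi}$. The Cauchy--Schwarz inequality gives, with $0/0=0$,
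\begin{equation}\label{eq:chi}
\chi^2(P_0\|P_1)\lesssim e^{-2(1+\kappa)\ell}\,E^*\sum_j\frac{|Q_{z,\xi}(j)|^2}{Q_{\bar y,\xi}(j)} .
\end{equation}
For complex $\lambda$ and $\lambda'>0$,
\[
\sum_{k\ge0}\frac{|e^{-\lambda}\lambda^k/k!|^2}{e^{-\lambda'}\lambda'^k/k!}=\exp\frac{|\lambda-\lambda'|^2}{\lambda'} .
\]
Applying this to the four counts, the sum in \eqref{eq:chi} equals
\[
\exp\Big\{\frac{|z-\bar y|^2}{\bar y}\Big(1+\frac{\bar y}{x-\gamma-\bar y}\Big)\Big\}.
\]
With $u=u(\varphi+i\kappa)$, \eqref{eq:u} gives $|z-\bar y|^2=4|u|^2(\operatorname{Im}u)^2\le\ell\bar y$. By \eqref{eq:sizes}, $\bar y\le\kappa(x-\gamma-\bar y)$. So the sum is at most $e^{(1+\kappa)\ell}$, and
\[
K\chi^2(P_0\|P_1)\lesssim Ke^{-(1+\kappa)\ell}\le\eta e^{-\kappa\ell}.
\]
For large $\ell_0$ we obtain $\mathrm{KL}(P_0^{\otimes K}\|P_1^{\otimes K})\le\eta/8$.

\emph{Step 7: conclusion.} Suppose that a rule errs with probability at most $e^{-\eta}$ whenever $|\mu(f_\tau)-\mu_0|\ge\Delta$. Apply it to the first $n$ observations of the Poisson sample, guessing arbitrarily if there are fewer. By Steps~3 and~5, it identifies the prior with both error probabilities at most $1.4e^{-\eta}$. This contradicts Step~6 and \eqref{eq:test}. So $\Delta$ is hard, and \eqref{eq:Delta} completes the proof. \qed

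\subsection{Fluctuations within One Stratum}

The next lemma uses the martingale representation of the Kaplan--Meier estimator \citep{Gill80}, stopped before the weights become large.

\begin{lem}\label{lem:mg}
Assume (B1)--(B3) with $K=1$ and a sample of size $N$, and let $\|f\|_\infty\le1$. Possibly on an extended probability space, there are a centered variable $\Mg$ and an integer-valued variable $Y^*\ge0$ such that
\[
|N\hat\mu_N(f)-N\mu(f)-\Mg|\le\frac{2eY^*}\Gt,\qquad V\le\frac{e(1+Y^*)}\Gt .
\]
Moreover, $Ee^{\lambda\Mg}\le e^{4e\lambda^2N/\Gt}$ for $|\lambda|\le\Gt/(4e)$, and $P(Y^*>y)\le e^{1-y/2}$ for integers $y\ge1$.
\end{lem}

\begin{proof}
Put $F_i=f(T_i,Z_i)$. We first remove atoms. Let $\Phi$ be the average of the distribution functions of $T$ and $C$. Replace each failure or censoring time $t$ by an independent uniform point of $[\Phi(t-),\Phi(t)]$, keeping the marks $F_i$. The new times have densities, since the average of their two laws is uniform. Almost surely their order is the old order with ties broken, so the weights are unchanged. All new failure times are at most $\Phi(\tau)$. The time $T$ has an atom at $\tau$, so $C$ has none, and a new censoring time exceeds $\Phi(\tau)$ with probability at least $\Gt$. We may thus assume that the times are continuous and that $G(U_{(1)})\ge\Gt$.

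Let $\hat S$ be the Kaplan--Meier estimator of the survival function of $T$, so that $N\hat S(t-)\hat G(t-)=Y(t)$. Let $\sigma$ be the first time at which $\hat G<\Gt/e$, and let $Y^*=Y(\sigma)$. If there is no such time, put $\sigma=U_{(1)}$ and $Y^*=0$; the largest observation is then a failure, and $\hat S(\sigma)=0$. In both cases
\begin{equation}\label{eq:rest}
N\hat S(\sigma)\le eY^*/\Gt .
\end{equation}
Failures up to time $\sigma$ have weight at most $e/\Gt$, and later failures have total weight at most $N\hat S(\sigma)$. This gives the bound on $V$.

Let $\bar f(t)=E[F_1\mid T_1>t]$. The processes $M_i(t)=F_i\ind{T_i\le t}+\bar f(t)\ind{T_i>t}$ are bounded martingales for the filtration that reveals each $(T_i,F_i)$ at time $T_i$ and each $C_i$ at time $C_i$. For $t\le\sigma$,
\[
\Mg(t)\equiv\sum_i\int_0^t\frac{\ind{C_i\ge s}}{\hat G(s-)}\,dM_i(s)
=\sum_{i:U_i\le t}\frac{\delta_iF_i}{\hat G(U_i-)}+N\hat S(t)\bar f(t)-N\mu(f).
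\]
Indeed, both sides start at $0$, change by $N\hat S\,d\bar f$ between observations, and jump only at observed failures, by $\{F_i-\bar f(U_i)\}/\hat G(U_i-)$. Put $\Mg=\Mg(\sigma)$. It is centered because the integrands are bounded up to $\sigma$. The first assertion follows from \eqref{eq:rest}.

The stopped martingale has finite variation, and its jumps are at most $2e/\Gt$ in size. The weights add up to at most $N$, so the squared jumps add up to at most $4eN/\Gt$. For $|v|\le1/2$ we have $\log(1+v)\ge v-v^2$. Hence, for $|\lambda|\le\Gt/(4e)$, the stochastic exponential of $\lambda\Mg(\cdot)$ is a nonnegative supermartingale whose value at $\sigma$ is at least $\exp(\lambda\Mg-4e\lambda^2N/\Gt)$. This bounds $Ee^{\lambda\Mg}$.

Finally, observed censorings occur at rate $-Y\,d\log G$. Therefore
\[
\mathcal E(t)=G(t)^y\prod_{k:\,U_{(k)}\le t,\ \delta_{(k)}=0}\Big(1+\frac yk\Big),
\]
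stopped at $U_{(1)}$, is a nonnegative local martingale that starts at $1$. On $\{Y^*>y\}$ all ranks in the product at time $\sigma$ exceed $y$, and $\hat G(\sigma)$ is the product of $1-1/k$ over these ranks. Since
\[
\log\Big\{\Big(1+\frac yk\Big)\Big(1-\frac1k\Big)^y\Big\}\ge-\frac{y+y^2/2}{k(k-1)},
\]
we get $\mathcal E(\sigma)\ge\{\Gt/\hat G(\sigma)\}^ye^{-1-y/2}\ge e^{y/2-1}$ on this event. Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Take $M=1$. The error is at most $2$, so we may assume $\eta\le\kappa^2n\Gt/4$. Then $P(N'>n)\le e^{-\kappa^2n/2}\le e^{-2\eta}$. Extend the sample to an infinite i.i.d.\ sequence, and let $\mu^\circ$ be the quantity \eqref{eq:est}, now defined for every $N'$. On $\{N'\le n\}$ the error of $\tilde\mu_n(f)$ is at most that of $\mu^\circ$. The strata are independent, and $N_w$ is Poisson with mean $x_w=n'P(W=w)$. Put
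\[
A=\sup_{j\ge1}j|a_j|,\qquad A'=\sup_{y\ge m'}|y\phi(y)| .
\]
Both are shown to be finite in Step~3.

\emph{Step 1: bias.} The weight in \eqref{eq:est} equals
\[
\sum_j\rho^w_t(j)\Big\{1+(N_w-j)\frac{1-a_j}j\Big\}.
\]
By the Mecke formula, $E\mu^\circ$ is the expectation of one summand when that observation is added to an independent Poisson sample. Suppose it is a failure at $t$ in stratum $w$, and draw $J$ from $\rho^w_t$. By part 2 of Theorem~\ref{thm:rep}, the law of $(J-1,N_w-J)$ is a mixture, over $h\sim\Gamma^w_t$, of pairs of independent Poisson variables with means $x_wh$ and $x_w(1-h)$. If $J-1$ is Poisson with mean $y$, then $E\{(1-a_J)/J\}=\{1-\phi(y)\}/y$, because $a_0=1$. So the expected weight is
\[
\int\Big\{\frac1h-\frac{1-h}h\,\phi(x_wh)\Big\}\Gamma^w_t(dh).
\]
The first term integrates to $1/G_w(t-)$ and contributes exactly $\mu(f)$. On the support of $\Gamma^w_t$ we have $x_wh\ge n'P(U\ge\tau,W=w)\ge m'$, so $|\phi(x_wh)|\le A'/(x_wh)$. Part 3 of Theorem~\ref{thm:rep} now gives
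\begin{equation}\label{eq:bias}
|E\mu^\circ-\mu(f)|\le\frac{A'}{n'}\sum_{w=1}^KE\Big[\delta\int\frac{\Gamma^w_T(dh)}{h^2}\Bigm|W=w\Big]\le\frac{A'K}{n'\Gt}.
\end{equation}

\emph{Step 2: fluctuations.} By \eqref{eq:V}, the correction terms of a stratum change $n'\mu^\circ$ by at most $A$ times its largest Kaplan--Meier weight. Apply Lemma~\ref{lem:mg} in each stratum, given $N_w$. With $\mu_w=E[f(T,Z)\mid W=w]$,
\[
n'\mu^\circ=\sum_wN_w\mu_w+\sum_w\Mg_w+\sum_wX_w,\qquad|X_w|\le\frac{e(2+A)(1+Y^*_w)}\Gt .
\]
We bound the deviation of each sum from its mean. Each of the following bounds fails with probability at most $2e^{-3\eta}$.
\begin{itemize}
\item The first sum is compound Poisson with rate $n'$ and jumps in $[-1,1]$. Its deviation is $\lesssim\sqrt{n\eta}+\eta$.
\item Condition on stratum sizes with $N'\le n$. By Lemma~\ref{lem:mg} and Chernoff's method, the second sum is $\lesssim\sqrt{n\eta/\Gt}+\eta/\Gt$ in absolute value.
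\item The $X_w$ are independent, with sub-exponential norms $\lesssim(1+A)/\Gt$. By Bernstein's inequality \citep[Theorem~2.8.1]{Vershynin18}, the deviation of the third sum is $\lesssim(1+A)(\sqrt{K\eta}+\eta)/\Gt$.
\end{itemize}
We have $6e^{-3\eta}+e^{-2\eta}\le e^{-\eta}$ and $\eta\le n\Gt$. Together with \eqref{eq:bias}, this shows that with probability at least $1-e^{-\eta}$,
\begin{equation}\label{eq:master}
|\tilde\mu_n(f)-\mu(f)|\lesssim\sqrt{\frac\eta{n\Gt}}+\frac{A'K+(1+A)(\sqrt{K\eta}+\eta)}{n\Gt}.
\end{equation}

\emph{Step 3: the sizes of $A$ and $A'$.} Suppose first that $m\ge\ell$. Then $A=0$. Since $m'\ge3\ell/4$, we have $A'\lesssim e^{-\ell/2}\le\sqrt{\eta/K}$. Also $K=n\Ht/m\le n\Gt$. So \eqref{eq:master} is $\lesssim\sqrt{\eta/(n\Gt)}$, as claimed.

Now let $0\le m<\ell$. Then $0.47\sqrt\ell\le\beta\le2\sqrt\ell$, and the definition of $b$ gives
\begin{equation}\label{eq:beta}
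\beta^2/8+\beta\sqrt m=\ell/2 .
\end{equation}
For $y\ge m'$ the cosine in \eqref{eq:phi} is at most $1$ in size, and $|\sin v|^3\le|v|$ for real $v$. Hence
\begin{equation}\label{eq:Aprime}
A'\le\frac1{\kappa^2\beta^2\cosh((1-3\kappa)\beta\sqrt{m'})}\lesssim\frac1\ell\,e^{-(1-\eps)\beta\sqrt m}.
\end{equation}
For complex $z$ put $v=|\operatorname{Im}\sqrt z|$, so that $2v^2=|z|-\operatorname{Re}z$. Applying this identity to $z-m'$ shows that $|\operatorname{Im}\sqrt{z-m'}|\le v+\sqrt{m'}$. The first factor of \eqref{eq:phi} is therefore at most $e^{(1-3\kappa)\beta v}$ in modulus, and
\[
|\phi(z)|\le(\kappa\beta)^{-3}|z|^{-3/2}e^{\beta v}.
\]
Cauchy's estimate on the circle $|z|=j$, with $j!\le e\,j^{j+1/2}e^{-j}$, gives
\[
|a_j|\le\frac{j!}{j^j}\max_{|z|=j}|e^z\phi(z)|\le\frac e{(\kappa\beta)^3j}\sup_{v\ge0}e^{\beta v-2v^2}=\frac{e^{1+\beta^2/8}}{(\kappa\beta)^3j}.
\]
Thus $1+A\lesssim e^{\beta^2/8}/\ell$.

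If $K<\eta$, then $\ell\le2$ and $(1+A)(\sqrt{K\eta}+\eta)\lesssim\eta$, which the first term of \eqref{eq:master} absorbs. If $K\ge\eta$, then $\sqrt{K\eta}+\eta\le4Ke^{-\ell/2}$, and \eqref{eq:beta} gives
\[
(1+A)(\sqrt{K\eta}+\eta)\lesssim\frac K\ell\,e^{-\beta\sqrt m}.
\]
Insert this and \eqref{eq:Aprime} into \eqref{eq:master}, and note that $\beta\sqrt m=b(m/\ell)\sqrt{m\ell}$. In the case $m<\ell$, the definition of $m$ was used only through $x_wh\ge m'$. The argument therefore also applies with $m=0$. \qed

\subsection{Proofs of Corollaries~\ref{cor:regimes} and~\ref{cor:erm}}\label{app:cor}

In Corollary~\ref{cor:regimes} we have $\ell\sim\log K$, $\ell\le\log K$ for large $n$, and $n/(K\ell)\to\infty$. So Theorems~\ref{thm:lower} and~\ref{thm:upper} apply for every fixed $\eps$ and large $n$. In the first two cases $b(m/\ell)\to2$, and the second terms of both bounds are $n^{\zeta-1-o(1)}$, which dominates $n^{-1/2}$. In the first case the exponential factors are of order one. In the second, let $\eps$ decrease to $0$. In the third case $m\ge\ell$, so the upper bound has only its first term.

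For part 1 of Corollary~\ref{cor:erm}, take the number $\mu_0$ that shows $\Delta_n$ to be hard in Appendix~\ref{app:lower}. Let $\F$ consist of $f_\tau$ and the constant $\mu_0$, whose risks are $\mu(f_\tau)$ and $\mu_0$. A selection rule guesses the sign of their difference, and a wrong guess has excess risk $|\mu(f_\tau)-\mu_0|$. Part 2 follows from Theorem~\ref{thm:upper}, a union bound, and
\[
R_L(\tilde f)-\min_\F R_L\le2\max_{f\in\F}|\tilde\mu_n(L\circ f)-\mu(L\circ f)| .\tag*{\qed}
\]

\end{document}
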